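\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{On the Factor-Two Threshold for Manufacturing Cell Formation\\ with Efficacy Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies how closely the optimal grouping efficacy $\mu^*$ of the Manufacturing Cell Formation Problem (MCFP) can be approached by algorithms from below and by linear programs from above. The number and sizes of the cells are unrestricted. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds efficacy at least $\mu^*/(2-\mu^*)-\varepsilon$. It yields a 2-approximation on the instances with $\mu^*\ge\tau$, for every fixed $\tau>0$. The factor is optimal: every smaller factor is NP-hard to achieve for some fixed $\tau>0$. We then consider all polynomial-size linear formulations whose constraints do not depend on the matrix and also serve each of its submatrices. Let $\Phi(\tau)$ be the infimum of the upper bounds that such formulations can guarantee when $\mu^*\le\tau$. Without any complexity assumption, we prove that $\Phi(\tau)=2\tau/(1+\tau)$ for $\tau=1/3,1/5,1/7,\dots$, and that for every other $\tau$ it lies below this curve by at most $\min\{0.051,18\tau^4\}$. An explicit hierarchy of formulations approaches $\Phi(\tau)$ for every $\tau$. In comparison, the relaxation of the known fractional model based on bicluster editing never gives a bound below $2/3$.
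\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the Manufacturing Cell Formation Problem (MCFP) is a nonzero binary matrix whose rows are products and whose columns are machines. We view it as a bipartite graph $G=(U,V,E)$ with $N$ vertices and $m$ edges, and write $\Gamma(v)$ and $d_v$ for the neighborhood and the degree of $v$. A \emph{solution} is a partition of $U\cup V$ into \emph{cells}. Unless stated otherwise, the number and sizes of the cells are free, and a cell may contain only products or only machines. A solution is encoded by the vector $y$ with $y_{ij}=1$ if product $i$ and machine $j$ share a cell, and $y_{ij}=0$ otherwise. For any $y\in[0,1]^{U\times V}$, put
\[
e(y)=\sum_{ij\in E}y_{ij},\qquad a(y)=\sum_{ij\notin E}y_{ij},\qquad P(y)=e(y)+a(y),\qquad \mu(y)=\frac{e(y)}{m+a(y)} .
\]
The goal is to find a solution of maximum \emph{grouping efficacy} $\mu(y)$. The maximum is denoted by $\mu^*$. We will often use that $m+a(y)\ge\max\{m,P(y)\}$.

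For example, take the matrix with rows $110$, $111$ and $001$. A single cell contains six ones and three zeros, so its efficacy is $6/9$. Moving the last product and the last machine to a second cell leaves five ones and no zeros inside the cells, and the efficacy rises to $5/6$.

Grouping efficacy was introduced by Kumar and Chandrasekharan~\cite{KC90} and has become the usual objective in cell formation. Elbenani and Ferland~\cite{EF12} and Brusco~\cite{Bru15} gave exact methods for a prescribed number of cells. Pinheiro et al.~\cite{Pin13} related the MCFP to the Bicluster Graph Editing Problem (BGEP), which minimizes $m-e(y)+a(y)$ over the same solutions. Their fractional model maximizes $\mu(y)$ over binary vectors subject to Amit's inequalities~\cite{Amit04}
\begin{equation}\label{eq:p4}
y_{il}+y_{kj}+y_{kl}\le 2+y_{ij}\qquad(i,k\in U,\ j,l\in V).
\end{equation}
They solved 27 of the 35 standard instances, and Bychkov and Batsyn~\cite{BB17} solved 32 with another compact model. Batsyn, Batsyna and Bychkov~\cite{BBB19} proved that maximizing efficacy is NP-hard.

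The BGEP has approximation algorithms with ratios 11, 4 and 3, due to Amit~\cite{Amit04}, Ailon et al.~\cite{AALZ12} and Chawla et al.~\cite{CMSY15}. Such guarantees do not carry over to efficacy. When the optimal number of edits is comparable with $m$, deleting every edge is a constant-factor solution of the BGEP, and its efficacy is zero.

More is known about the non-bipartite editing problem. Cohen-Addad, Lee and Newman~\cite{CLN22} applied the Sherali--Adams hierarchy to it. Cao et al.~\cite{Cao24} introduced the cluster LP, which has a variable for every possible cluster, and used line graphs to show that its integrality gap is at least $4/3$. Garc\'ia-Soriano and Schohn~\cite{GS26} solved this LP approximately by dual separation, and Azizeddin and Kipouridis~\cite{AK26} proved that its gap equals $4/3$. We use several ideas from this line of work and credit them where they appear.

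One observation motivates the present study. The point with $y_{ij}=2/3$ on the edges and $y_{ij}=0$ elsewhere satisfies \eqref{eq:p4}. Hence the relaxation of the fractional model gives a bound of at least $2/3$ on every matrix. All eight instances left unsolved in~\cite{Pin13} have reported efficacies below $0.62$. This raises two questions. How good a bound can any compact formulation give, and how good a solution can any efficient algorithm find?

Our results are organized as follows. In Section~\ref{sec:alg}, we give an algorithm that finds efficacy at least $\mu^*/(2-\mu^*)-\varepsilon$ in time $N^{O(1/\varepsilon^3)}$. It gives ratio 2 whenever $\mu^*$ is at least a fixed positive constant. In Section~\ref{sec:hard}, we prove that no smaller ratio is possible for all such constants, unless $\mathrm{P}=\mathrm{NP}$. In Section~\ref{sec:lp}, we study polynomial-size formulations that are independent of the matrix and serve all its submatrices. We determine their best guarantee exactly at the efficacies $1/3,1/5,1/7,\dots$, and within $0.051$ at all others. Section~\ref{sec:concl} closes the paper.

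\section{An Approximation Algorithm for the MCFP}\label{sec:alg}

Let $g(t)=t/(2-t)$. On $[0,1]$ this function is increasing, convex and 2-Lipschitz, and $g(t)\le t$. Its inverse is $t\mapsto 2t/(1+t)$.

A \emph{fractional packing} $z$ gives a weight $z_K\ge0$ to every $K\subseteq U\cup V$, so that $\sum_{K\ni v}z_K\le1$ for every vertex $v$. This is the bipartite form of the cluster LP. We put $z_{ij}=\sum_{K\ni i,j}z_K$, which defines $e(z)$, $a(z)$ and $\mu(z)$.

\subsection{Rounding Procedure}

We use the rounding of Kleinberg and Tardos~\cite{KT02}, in the form given in~\cite{Cao24}.

\begin{lemma}\label{lem:round}
Given a fractional packing $z$, a solution of efficacy at least $g(\mu(z))$ can be found in time polynomial in $N$ and in the encoding length of the nonzero weights of $z$.
\end{lemma}

\begin{proof}
Add weight to one-vertex sets until every vertex is covered with weight exactly 1. Repeatedly draw a set $K$ with probability proportional to $z_K$, and form a cell from its unassigned vertices. Vertices $i$ and $j$ share a cell exactly when the first drawn set that meets $\{i,j\}$ contains both. This has probability $z_{ij}/(2-z_{ij})=g(z_{ij})$. The resulting solution $y$ therefore has $\Ex\,a(y)\le a(z)$. By convexity and $e(z)/m\ge\mu(z)$,
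\[
\Ex\,e(y)\ \ge\ \frac{e(z)}{2-e(z)/m}\ \ge\ \frac{e(z)}{2-\mu(z)}\ =\ g(\mu(z))\,(m+a(z)).
\]
Thus $e(y)-g(\mu(z))(m+a(y))$ has nonnegative expectation.

At any stage, two unassigned vertices $i,j$ still end up together with probability $g(z_{ij})$, so conditional expectations can be computed. At each step, among the sets of positive weight that contain an unassigned vertex, choose one that maximizes the conditional expectation. After at most $N$ steps we have the required solution.
\end{proof}

\subsection{Separation Algorithm}

As in~\cite{GS26}, we find a good packing by approximate separation in the dual. Our routine uses exhaustive sampling in the manner of Arora, Karger and Karpinski~\cite{AKK99}. The matrix may be sparse, so the sampling error has to be bounded in terms of degrees.

Let $1/\delta$ be an integer, let $\beta\in\{\delta,2\delta,\dots,1\}$ be a guess for $\mu^*$, and put $t=32/\delta^3$. For $X\subseteq U$ and $Y\subseteq V$, let $w(X\cup Y)$ be the number of ones in $X\times Y$ minus $\beta$ times the number of zeros. Consider the following system in the vertex prices $p_v$, where $p(K)=\sum_{v\in K}p_v$:
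\begin{align}
p\ge0,\qquad p(U\cup V)&\le(\beta-\delta)m,\label{eq:budget}\\
p(K)&\ge w(K)\qquad\text{for all }K\subseteq U\cup V.\label{eq:cells}
\end{align}

\begin{algorithm}[hbt]
\caption{Separation by sampling}\label{alg:sep}
\begin{algorithmic}[1]
\Procedure{Separate}{prices $p$}
\ForAll{$x\in\{1,\dots,|U|\}$ and $(i_1,\dots,i_t)\in U^t$}
\State $\hat q_j\gets|\{r: i_r\in\Gamma(j)\}|/t$ for every $j\in V$
\State $Y\gets\{j\in V: x((1+\beta)\hat q_j-\beta)>p_j\}$
\State $X\gets\{i\in U:(1+\beta)|\Gamma(i)\cap Y|-\beta|Y|>p_i\}$
\State \textbf{if} $w(X\cup Y)>p(X\cup Y)$ \textbf{then return} $X\cup Y$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sep}
If $\beta\le\mu^*$ and $p$ satisfies \eqref{eq:budget}, then Algorithm~\ref{alg:sep} returns a set that violates \eqref{eq:cells}.
\end{lemma}

\begin{proof}
The values $w(K)$ of the cells of an optimal solution sum to at least $\beta m$, so the values $w(K)-p(K)$ sum to at least $\delta m$. Hence one of these cells, $K^*=X^*\cup Y^*$, satisfies
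\[
w(K^*)-p(K^*)>\tfrac{\delta}{2}D,\qquad\text{where }D=\sum_{i\in X^*}d_i .
\]
In particular $X^*\ne\emptyset$. Let $x=|X^*|$, $q_j=|\Gamma(j)\cap X^*|/x$ and $f_j(q)=x((1+\beta)q-\beta)-p_j$. For every $Y\subseteq V$, the value of $w-p$ on $X^*\cup Y$ is $\sum_{j\in Y}f_j(q_j)-p(X^*)$. It is maximized by $Y=\{j:f_j(q_j)>0\}$.

Draw $i_1,\dots,i_t$ independently and uniformly from $X^*$. The algorithm uses $\hat q_j$ in place of $q_j$. A wrong decision on $j$ loses at most $2x|\hat q_j-q_j|$. It also requires $\max\{q_j,\hat q_j\}>\beta/2$, which has probability at most $2q_j/\beta$ by Markov's inequality. The variance of $\hat q_j$ is at most $q_j/t$. By the Cauchy--Schwarz inequality, the expected total loss is at most
\[
\sum_{j\in V}2x\sqrt{q_j/t}\,\sqrt{2q_j/\beta}=D\sqrt{8/(\beta t)}\le\tfrac{\delta}{2}D .
\]
So some sample gives a set $Y$ with $w(X^*\cup Y)>p(X^*\cup Y)$. The set $X$ chosen by the algorithm maximizes $w-p$ for this $Y$.
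\end{proof}

\begin{theorem}\label{thm:alg}
For every $\varepsilon\in(0,1)$, a deterministic algorithm finds a solution of efficacy at least $\mu^*/(2-\mu^*)-\varepsilon$ in time $N^{O(1/\varepsilon^3)}$. Consequently, for every fixed $\tau>0$, the MCFP has a polynomial-time 2-approximation on the instances with $\mu^*\ge\tau$.
\end{theorem}

\begin{proof}
Let $\delta=1/\lceil4/\varepsilon\rceil$. If $\mu^*<\delta$, any solution will do. For each $\beta$, run the ellipsoid method~\cite{GLS88} on \eqref{eq:budget}--\eqref{eq:cells}, checking \eqref{eq:budget} directly and separating \eqref{eq:cells} by Algorithm~\ref{alg:sep}. Abandon the run if no violated constraint is found.

For the largest $\beta\le\mu^*$, Lemma~\ref{lem:sep} shows that the run is not abandoned. It therefore ends with polynomially many constraints \eqref{eq:cells} that are inconsistent with \eqref{eq:budget}. By LP duality, we can compute a fractional packing $z$ on the corresponding sets with
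\[
e(z)-\beta a(z)=\sum_K z_Kw(K)>(\beta-\delta)m .
\]
Then $\mu(z)\ge\beta-\delta\ge\mu^*-2\delta$, and Lemma~\ref{lem:round} gives efficacy at least $g(\mu^*)-4\delta$. We return the best solution over all runs. For the second statement, take $\varepsilon=\tau^2/4$ and use $g(\mu^*)\ge\mu^*/2+(\mu^*)^2/4$.
\end{proof}

The condition $\mu^*\ge\tau$ holds with $\tau=1/r$ if every product visits at most $r$ machines. To see this, give each machine its own cell and put each product with one of its machines.

\subsection{Cells of Size at Least $2\times2$}

Some authors require two products and two machines in every cell. If $|U|,|V|\ge4$, any solution can be repaired as follows. Set aside four products and four machines, and dissolve every cell that is then too small. At most $4N+N$ ones are lost. Form one cell from the freed products together with two reserved products and two reserved machines, and another from all remaining unassigned vertices. At most $2N$ zeros are added. Thus the first statement of Theorem~\ref{thm:alg} holds for this version with a further additive loss of $7N/m$.

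\section{Hard Instances for the MCFP}\label{sec:hard}

\subsection{Instances from Set Systems}

Given a family of subsets of a set $\Omega$, called \emph{blocks}, we define an instance with one product and one machine for each element of $\Omega$. A product and a machine are adjacent if some block contains both of their elements. Cao et al.~\cite{Cao24} use intersection graphs of this kind for cluster editing, with each element in two or three blocks. The next lemma bounds the value of arbitrary cells in terms of how well the blocks cover $\Omega$.

\begin{lemma}\label{lem:blocks}
Suppose that there are $M$ blocks, each of size at most $s$, that each element lies in at most $F$ blocks, and that any two blocks share at most $\eta^2s$ elements, where $\eta>0$. Suppose also that, for every $r$, any $r$ blocks cover at most $\sigma+\int_0^r\phi$ elements, where $\sigma\ge0$ and $\phi$ is continuous. Then
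\[
\sum_B|B|^2-F\eta^2Ms^2\ \le\ m\ \le\ \sum_B|B|^2 ,
\]
and every solution $y$ satisfies
\[
e(y)\ \le\ \int_0^M\phi^2+2\sigma s+2F\eta\,\bigl(Ms^2+P(y)\bigr).
\]
\end{lemma}

\begin{proof}
The degree of a product is the size of the union of its blocks. It lies between $\sum(|B|-F\eta^2s)$ and $\sum|B|$, where the sums run over those blocks. Summing over the products gives the bounds on $m$.

Next, let $X_B\subseteq B$ be pairwise disjoint sets, with sizes $x_1\ge\dots\ge x_M$. Put $\phi_r=\int_{r-1}^r\phi$. Every partial sum of the numbers $x_r-\phi_r$ is at most $\sigma$, so summation by parts gives $\sum_r x_r(x_r-\phi_r)\le\sigma s$. Since $x_r\phi_r\le(x_r^2+\phi_r^2)/2$,
\begin{equation}\label{eq:squares}
\sum_B|X_B|^2\le\sum_r\phi_r^2+2\sigma s\le\int_0^M\phi^2+2\sigma s .
\end{equation}

Now consider a cell whose products and machines correspond to nonempty sets $X,Y\subseteq\Omega$. It contains at most $\sum_B|X\cap B||Y\cap B|$ ones. Call $B$ \emph{heavy} for this cell if $|X\cap B|\ge\eta|X|$ and $|Y\cap B|\ge\eta|Y|$. The other blocks contribute at most $2F\eta|X||Y|$ to the sum, which is $2F\eta P(y)$ over all cells.

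A cell has at most $F/\eta$ heavy blocks. For each of them, let $B'$ be the part of $B$ that lies in no other heavy block of the cell. Then $|B\setminus B'|\le F\eta s$, and so
\[
|X\cap B||Y\cap B|\le|X\cap B'||Y\cap B'|+F\eta s\,(|X\cap B|+|Y\cap B|).
\]
Over all cells and blocks, the last term adds up to at most $2F\eta Ms^2$. Let $X_B$ be the union of the sets $X\cap B'$ over the cells for which $B$ is heavy, and define $Y_B$ in the same way. The sets $X_B$ are pairwise disjoint, and so are the sets $Y_B$. The terms $|X\cap B'||Y\cap B'|$ add up to at most $\sum_B|X_B||Y_B|\le\frac12\sum_B(|X_B|^2+|Y_B|^2)$, and \eqref{eq:squares} completes the proof.
\end{proof}

\subsection{Optimality of the Factor Two}

A Label Cover instance consists of a bipartite graph with sides $\mathcal U$ and $\mathcal W$, regular on each side, two alphabets $\Sigma,\Sigma'$, and a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling of $\mathcal U$ by $\Sigma$ and of $\mathcal W$ by $\Sigma'$ satisfies $f=uw$ if $\pi_f$ maps the label of $u$ to the label of $w$. For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\gamma$ can, with degrees and alphabet sizes depending only on $\gamma$~\cite{ALMSS98,Raz98,Fei98}.

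Our set system is a variant of Feige's construction~\cite{Fei98}, analyzed for all covering budgets as by Feige, Lov\'asz and Tetali~\cite{FLT04}. An additional coordinate makes the blocks nearly disjoint, as Lemma~\ref{lem:blocks} requires.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is $\tau>0$ such that it is NP-hard to distinguish instances with $\mu^*\ge\tau$ from instances with $\mu^*\le(\frac12+\varepsilon)\tau$. This holds even if the number of ones in each row and column is bounded by a constant depending on $\varepsilon$. It also holds if all cells must have size at least $2\times2$.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$, and let $\delta=\varepsilon/7$ and $t_0=\ln(1/\delta)$. Choose $R\ge2$ with $(1-1/R)^{Rt}\ge\exp(-t)-\delta$ for all $t\in[0,t_0]$. Put $\ell=Rt_0/\delta$ and $\gamma=\delta/(R\ell)^2$. Take a Label Cover instance for this $\gamma$, let $q=|\Sigma|$, and let $C$ be a large constant.

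The elements of $\Omega$ are the tuples $(w,f_1,\dots,f_R,x,c)$. Here $w\in\mathcal W$, the $f_r=u_rw$ are edges at $w$ (repetitions are allowed), $x:\Sigma'\to[R]$, and $c:[R]\times\Sigma\to[C]$. For each $(u,r,\alpha,\kappa)\in\mathcal U\times[R]\times\Sigma\times[C]$ there is a block, consisting of the elements with
\[
u_r=u,\qquad x(\pi_{f_r}(\alpha))=r,\qquad c(r,\alpha)=\kappa .
\]
Let $b=|\mathcal U|RC$. There are $M=qb$ blocks. By regularity they all have size $s=|\Omega|/b$, which is a constant. Each element lies in at most $F=qR$ blocks, so all degrees are bounded. Two blocks with the same $(r,\alpha)$ are disjoint. Any other two constrain different entries of $c$, and so share at most $s/C$ elements. We may therefore take $\eta=C^{-1/2}$. Put $\tau=1/q$.

\medskip\noindent{\bf Case 1: all edges can be satisfied.}
Take the $b$ blocks in which $\alpha$ is the label of $u$. Every element lies in exactly one of them, because $r$ must be the value of $x$ at the label of $w$, and $r$ determines $u$ and $\kappa$. These blocks give $b$ cells of size $s\times s$ without zeros. Hence $\mu^*\ge bs^2/(Ms^2)=\tau$.

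\medskip\noindent{\bf Case 2: at most a fraction $\gamma$ can be satisfied.}
We claim that any $tb$ blocks leave a fraction at least $\exp(-t)-3\delta$ of $\Omega$ uncovered. We may assume $t\le t_0$. Let $L_c(u,r)$ be the list of labels $\alpha$ for which the block $(u,r,\alpha,c(r,\alpha))$ is chosen. For a uniformly random element, put $S_r=\pi_{f_r}(L_c(u_r,r))$ and $Z=\sum_r|L_c(u_r,r)|$. Then $\Ex Z=Rt$. The element is uncovered exactly when, for each $r$, the function $x$ avoids the value $r$ on $S_r$. If the sets $S_r$ are pairwise disjoint, this has probability at least $(1-1/R)^Z$ over $x$.

Fix $c$ and $r\ne r'$. Label each $u$ by a random member of $L_c(u,r)$. Label each $w$ by choosing a random edge $f'=u'w$ and applying $\pi_{f'}$ to a random member of $L_c(u',r')$. Use arbitrary labels for empty lists. This labeling satisfies at most a fraction $\gamma$ of the edges. So, with probability at most $\ell^2\gamma$, the sets $S_r,S_{r'}$ meet while both lists have size at most $\ell$.

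The sets $S_r$ thus fail to be pairwise disjoint with probability at most $\Pr[Z>\ell]+R^2\ell^2\gamma\le2\delta$. By Jensen's inequality, the uncovered fraction is at least $(1-1/R)^{Rt}-2\delta$. This proves the claim.

Apply Lemma~\ref{lem:blocks} with $\phi(r)=s\exp(-r/b)$ and $\sigma=3\delta bs$. We obtain $m\ge(1-F/C)qbs^2$ and
\[
e(y)\le(\tfrac12+6\delta)bs^2+2FC^{-1/2}\bigl(qbs^2+P(y)\bigr).
\]
Divide by $m+a(y)\ge\max\{m,P(y)\}$. If $C$ is large in terms of $q$, $R$ and $\delta$, this gives $\mu^*\le(\frac12+7\delta)\tau$.
\end{proof}

\section{Linear Formulations for the MCFP}\label{sec:lp}

We use a model of linear programs in the spirit of~\cite{CLRS16,BPZ15}. A \emph{formulation} $\mathcal Q$ is a sequence of polyhedra $Q_n$ in variables $y_{ij}\in[0,1]$, for $i,j\in[n]$, and any number of auxiliary variables. The projection of $Q_n$ onto $y$ must contain every solution on $n$ products and $n$ machines. The \emph{size} of $Q_n$ is its number of inequalities.

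An instance may occupy any subset $U$ of the $n$ products and any subset $V$ of the $n$ machines. It enters only through the objective $\mu(y)$, whose sums run over $U\times V$. Its \emph{bound} is the supremum of $\mu(y)$ over $Q_n$. For the model \eqref{eq:p4}, and for the model of~\cite{BB17} without size constraints, this equals the bound of the model written directly for $U\times V$. Our lower bound uses the requirement that $Q_n$ serve all submatrices.

Let $\Phi_{\mathcal Q}(\tau)$ be the supremum of these bounds over all $n$ and all instances with $\mu^*\le\tau$, and let
\[
\Phi(\tau)=\inf\{\Phi_{\mathcal Q}(\tau):\mathcal Q\text{ has polynomial size}\}.
\]

For $k\ge2$, the \emph{$k$-local formulation} $\mathcal L_k$ is the following Sherali--Adams relaxation~\cite{CLN22}. For every set $S$ of at most $k$ vertices, its variables describe a probability distribution on the partitions of $S$. These distributions must agree under restriction to subsets, and $y_{ij}$ is the probability that $i$ and $j$ are together. For fixed $k$ its size is $O(n^k)$. We call its feasible points \emph{$k$-local points}. A $k$-local point on $U\cup V$ extends to further vertices by keeping each of them alone.

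\subsection{From Local Points to Fractional Packings}

Cao et al.~\cite{Cao24} convert a lifted LP into a solution of the cluster LP. Their LP is written after a preclustering of the input and has variables indexed by cluster size. Neither is available in $\mathcal L_k$. Instead, we let each vertex name its cell after a machine, using a rule that inspects only boundedly many vertices.

\begin{lemma}\label{lem:local}
Let $1/\delta\ge2$ be an integer. There is $k=2^{O(1/\delta^4)}$ such that, for every instance and every $k$-local point $y$, some fractional packing $z$ has $\mu(z)\ge\mu(y)-16\delta$.
\end{lemma}

\begin{proof}
Deleting isolated vertices cannot decrease $\mu(y)$, so assume that there are none. Let $W=m+a(y)$, and let $D_v$ be the sum of the entries of $y$ in the row or column of $v$. Then $m\le W$ and $\sum_{i\in U}D_i=\sum_{j\in V}D_j\le W$. Put
\[
T=\delta^{-4},\quad h=\delta^{-6}2^T,\quad\Lambda=h^2/\delta^2,\quad H=h^6/\delta^8,\quad k_0=1+(h+1)^2/\delta,\quad k=(H+1)k_0 .
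\]

\medskip\noindent{\bf The labels.}
Choose $\theta$ uniformly from $\{\delta^22^{-1},\dots,\delta^22^{-T}\}$. For a product $i$ and a machine $l$, let $A(i)=\{l\in V:y_{il}\ge\theta\}$ and $A(l)=\{i\in U:y_{il}\ge\theta\}$. Then
\begin{equation}\label{eq:A}
\sum_{i\in U}|A(i)|=\sum_{l\in V}|A(l)|\le W/\theta\le\delta^4hW .
\end{equation}
Given $\theta$, make the following independent uniform choices for every machine $l$: a \emph{time} $t_l\in[0,1]$, a list of $h$ \emph{witnesses} from $A(l)$ (none if $A(l)=\emptyset$), and a list of $1/\delta$ \emph{probes} from $\Gamma(l)$. Lists are drawn with repetition. Let $\omega$ denote all these choices, including $\theta$.

For a product $i$, put $p_i=1/(\delta^2d_i)$ and $C_i=\{l\in A(i):t_l\le p_i\}$. Call $i$ \emph{overloaded} if $|C_i|>h$. For a machine $j$, let $C_j$ be the union of the sets $C_i$ over its probes $i$ that are not overloaded. Thus $|C_j|\le h/\delta$.

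Write $u\sim v$ if $u$ and $v$ share a cell. Labels are defined by three rules.
\begin{enumerate}
\item A machine is \emph{awake} if it shares a cell with one of its witnesses.
\item A product $i$ that is not overloaded takes as its label the earliest awake $l\in C_i$ with $l\sim i$, if there is one.
\item The \emph{guide} of a machine $j$ is its first probe $i'$ with $i'\sim j$, if there is one. If the guide has label $l$ and $|A(l)|\le\Lambda d_j$, then $j$ takes label $l$.
\end{enumerate}
All other vertices are unlabeled.

For fixed $\omega$, the label of a vertex is determined by the partition of a fixed set of at most $k_0$ vertices. Each step below compares events that are jointly determined by at most $k$ vertices, so it takes place in one of the distributions of $y$. Until $\omega$ is fixed again, probabilities also average over $\omega$.

Let $y'_{ij}$ be the probability that $i$ and $j$ are labeled and have the same label. This event implies $i\sim j$, so $y'_{ij}\le y_{ij}$. We show that
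\begin{equation}\label{eq:loss}
e(y)-e(y')\le14\delta W .
\end{equation}
The left side is the expected number of edges $ij$ with $i\sim j$ and no common label. We split these edges into five cases. We will twice use the following fact: for $r$ independent uniform samples from a set $S$ of products,
\begin{equation}\label{eq:exch}
\sum_{i\in S}\Pr[i\sim j\text{ and no sample shares a cell with }j]\le\frac{|S|}{r+1}.
\end{equation}
Indeed, among $r+1$ samples, each is equally likely to be the only one in the cell of $j$.

\medskip\noindent{\bf Case 1: $i$ is unlabeled.}
By Markov's inequality and \eqref{eq:A}, overloaded products contribute at most $\Ex\sum_id_ip_i|A(i)|/h\le\delta^2W$. Edges with $j\notin A(i)$ contribute at most $\delta^2m$. By \eqref{eq:A} and \eqref{eq:exch}, edges with $j\in A(i)$ and $j$ not awake contribute at most $\delta^4W$.

For the remaining edges, fix $i$ and all choices except the times. Call $l\in A(i)$ \emph{good} if it is awake and $l\sim i$. In the remaining event, $j$ is good, $|C_i|\le h$, and $C_i$ contains no good machine. In particular $j\notin C_i$ and $p_i<1$. Compare each value of $C_i$ that omits $j$ with the value obtained by adding $j$. This bounds the probability of the event by
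\[
p_i^{-1}\Pr\bigl[\,|C_i|\le h+1\text{ and $j$ is the only good machine in }C_i\,\bigr].
\]
The events in brackets are disjoint for distinct $j$. So these edges contribute at most $\sum_i1/p_i=\delta^2m$, and the total for Case~1 is at most $4\delta^2W$.

\medskip\noindent{\bf Case 2: $j$ has no guide.}
By \eqref{eq:exch}, the contribution is at most $\delta m$.

\medskip\noindent{\bf Case 3: the guide of $j$ is unlabeled.}
A given $i'\in\Gamma(j)$ is a probe of $j$ with probability at most $1/(\delta d_j)$, and the labels of products do not depend on the probes. There are $d_j$ edges at $j$. By Case~1, the contribution is at most
\[
\delta^{-1}\sum_{i'j\in E}\Pr[i'\sim j\text{ and $i'$ is unlabeled}]\le4\delta W .
\]

\medskip\noindent{\bf Case 4: $i$ and the guide of $j$ have different labels.}
Let $\rho(i,i')$ be the probability that $i\sim i'$, both are labeled, and the label $l$ of $i$ is earlier than the label of $i'$. In this event $l$ is awake, $l\sim i'$, and $t_l\le\min\{p_i,p_{i'}\}$. Since $i'$ did not choose $l$, we must have $y_{i'l}<\theta\le y_{il}$. For such $\theta$ and $l$, the probability that $t_l\le p_i$ and $l\sim i'$ is at most $p_i\theta$. The possible values of $\theta$ that do not exceed $y_{il}$ sum to at most $2y_{il}$. Hence $\rho(i,i')\le2p_iD_i/T$, and the contribution is at most
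\[
\sum_{j\in V}\ \sum_{i,i'\in\Gamma(j)}\frac{\rho(i,i')+\rho(i',i)}{\delta d_j}\le\frac{4}{\delta T}\sum_{i\in U}d_ip_iD_i\le4\delta W .
\]

\medskip\noindent{\bf Case 5: the guide has a label $l$ with $|A(l)|>\Lambda d_j$.}
Here $l\in C_j$, and some witness of $l$ shares a cell with $j$. Given $\theta$, the set $C_j$ is independent of the witnesses. For a given $l$, a witness shares a cell with $j$ with probability at most $hD_j/|A(l)|\le hD_j/(\Lambda d_j)$. The contribution is at most $\sum_jd_j(h/\delta)\,hD_j/(\Lambda d_j)\le\delta W$.

\medskip
The five cases add up to at most $14\delta W$, which proves \eqref{eq:loss}.

\medskip\noindent{\bf The packing.}
Fix $\omega$. Only the products in $X_l=A(l)$ and the machines in $Y_l=\{j:l\in C_j,\ |A(l)|\le\Lambda d_j\}$ can receive label $l$. Moreover,
\begin{equation}\label{eq:area}
\sum_l|X_l||Y_l|\le\sum_j|C_j|\,\Lambda d_j\le(h/\delta)^3m .
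\end{equation}
For each $l$ with $X_l,Y_l\neq\emptyset$, we build a random set $K_l$ by the conditioning method of~\cite{BRS11,RT12}. Let $\xi_v$ indicate that $v$ has label $l$. Choose $r$ uniformly from $\{0,\dots,H-1\}$, choose $i_1,\dots,i_r$ independently and uniformly from $X_l$, and draw $\xi_{i_1},\dots,\xi_{i_r}$ from their joint distribution. Then put each $v\in X_l\cup Y_l$ into $K_l$ independently, with the conditional probability that $\xi_v=1$. Clearly $\Pr[v\in K_l]=\Pr[\xi_v=1]$.

For any $j$ and $i_1,\dots,i_H$, the chain rule for mutual information gives
\[
\sum_{r=0}^{H-1}I(\xi_{i_{r+1}};\xi_j\mid\xi_{i_1},\dots,\xi_{i_r})\le\ln2 .
\]
Average over $i_1,\dots,i_H$ and apply the inequalities of Pinsker and Jensen. For every $j\in Y_l$, we obtain
\[
\sum_{i\in X_l}\bigl|\Pr[i,j\in K_l]-\Pr[\xi_i=\xi_j=1]\bigr|\le|X_l|/\sqrt H .
\]

Define $z_K=\Ex_\omega\sum_l\Pr[K_l=K]$. A vertex has at most one label, so $z$ is a fractional packing. By \eqref{eq:area}, $\sum_{i,j}|z_{ij}-y'_{ij}|\le(h/\delta)^3m/\sqrt H=\delta m$. Therefore $e(z)\ge e(y)-15\delta W$ and $m+a(z)\le(1+\delta)W$, which gives $\mu(z)\ge\mu(y)-16\delta$.
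\end{proof}

\subsection{Instances on Which Local Formulations Are Weak}

The next instances come from random $R$-uniform hypergraphs. For $R=2$ they are sparse bipartite versions of the line graphs in~\cite{Cao24}. The local distributions follow the noisy propagation on trees used for Max Cut in~\cite{FK07,CMM09}, and we make them exactly consistent by smoothing, as in~\cite{RS09}.

\begin{lemma}\label{lem:gap}
Let $R\ge1$ and $k\ge2$ be integers, and let $0<\delta<1/10$. There is an instance such that:
\begin{enumerate}
\item[(a)] every solution $y$ has $e(y)\le m/(2R-1)+O(\delta)(m+P(y))$;
\item[(b)] some $k$-local point $y$ has $a(y)=0$ and $e(y)\ge(1/R-O(\delta))m$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
For $R=1$, take a single edge. Let $R\ge2$ and $\kappa=kR$. Choose $\ell$ so that $\zeta=\kappa^2(1-\delta)^\ell$ is at most $\delta2^{-\kappa-1}$. Take a large integer $\Delta\ge(R/\delta)^2$, and then a large multiple $M$ of $R$.

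Draw $\Delta M/R$ independent uniform tuples from $[M]^R$, and regard them as hyperedges on the \emph{points} $1,\dots,M$. By Hoeffding's inequality, with probability at least $1-2^M\exp(-2M)$, every set of $r$ points, for every $r$, meets at most
\begin{equation}\label{eq:cover}
\frac{\Delta M}{R}\Bigl(1-(1-r/M)^R+\delta\Bigr)
\end{equation}
tuples. Fix a girth bound that is large in terms of $\kappa$ and $\ell$. Delete the tuples that repeat a point or lie on a cycle shorter than this bound. Their expected number stays bounded as $M$ grows. Delete also the tuples containing a point that occurs more than $s=(1+\delta)\Delta$ times. By Chebyshev's inequality, their expected fraction is at most $R\Delta/(\delta\Delta-1)^2\le\delta/4$. So there is an outcome in which \eqref{eq:cover} holds and at most a fraction $\delta$ of the tuples is deleted.

Let $\Omega$ be the set of surviving tuples. Each point defines a block, formed by the tuples that contain it. Two blocks share at most one element, and $\sum_B|B|\ge(1-\delta)M\Delta$. Lemma~\ref{lem:blocks} applies with
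\[
F=R,\qquad\eta=\delta/R,\qquad\sigma=\delta\Delta M/R,\qquad\phi(r)=\Delta(1-r/M)^{R-1}.
\]
It gives $m=(1\pm O(\delta))M\Delta^2$. Since $\int_0^M\phi^2=M\Delta^2/(2R-1)$, it also gives (a).

For (b), let $T$ be a set of at most $\kappa$ points. Let $\mathcal H_T$ be the hypergraph formed by $T$ and all paths of at most $\ell$ tuples that start in $T$. Its components have diameter $O(\kappa\ell)$, so it is a forest by the girth bound. Retain each of its tuples independently with probability $1-\delta$. Then color its points with $R$ colors, uniformly among the colorings in which every retained tuple has all $R$ colors. Call the points of the first color \emph{open}, and let $\nu_T$ be the distribution of the set of open points in $T$.

In a forest, all admissible colorings of a subtree have the same number of extensions. So, given the retained tuples, the distribution of the colors on $S\subseteq T$ depends only on the retained paths between points of $S$. Use the same retention choices in $\mathcal H_S$ and $\mathcal H_T$. These paths then coincide unless two points of $S$ are joined in $\mathcal H_T$ by a retained path of more than $\ell$ tuples. Each pair is joined by at most one path. Hence $\nu_S$ and the marginal of $\nu_T$ on $S$ are within total variation distance $\zeta$.

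Let $\chi_S$ be $-1$ raised to the number of open points in $S$, and define
\[
p_T=\delta+(1-\delta)\sum_{S\subseteq T}\Ex_{\nu_S}[\chi_S]\,\chi_S .
\]
With respect to the uniform measure, these functions have mean 1 and consistent marginals. Replacing each $\nu_S$ by $\nu_T$ turns the sum into the density of $\nu_T$, and changes it by at most $2^{\kappa+1}\zeta\le\delta$ at every argument. So $p_T$ is a probability density, and it is within total variation distance $2\delta$ of $\nu_T$.

Given at most $k$ products and machines, let $T$ be the set of points in their tuples, and draw the open points according to $p_T$. A vertex whose tuple has exactly one open point joins the cell of that point. Every other vertex stays alone. This defines a $k$-local point with $a(y)=0$. For an edge $ij$, take a point common to the tuples of $i$ and $j$. Under $\nu_T$, both tuples are retained and this point is open with probability at least $(1-2\delta)/R$. Hence $y_{ij}\ge1/R-4\delta$.
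\end{proof}

\subsection{The Best Polynomial-Size Formulation}

Chan, Lee, Raghavendra and Steurer~\cite{CLRS16} proved that, for Boolean constraint satisfaction, polynomial-size linear programs are no stronger than constant levels of the Sherali--Adams hierarchy. The next lemma adapts their argument to partitions.

\begin{lemma}\label{lem:sim}
If $k\ge2$ and $Q_n$ has size at most $n^k$ for all large $n$, then $\Phi_{\mathcal Q}\ge\Phi_{\mathcal L_k}$.
\end{lemma}

\begin{proof}
Fix an instance $G$ and a number $\beta$ such that, for every $n$, all copies of $G$ have bound at most $\beta$ under $Q_n$. It suffices to prove that $\mu(y)\le\beta$ for every $k$-local point $y$ of $G$. A coloring of $U\cup V$ with $N$ colors defines a solution, whose cells are the color classes. Let $f$ be the value of $\beta(m+a)-e$, as a function of the coloring.

Among the $n$ products and $n$ machines, reserve $b=\lfloor n/N\rfloor$ \emph{clones} for each vertex of $G$. A choice $S$ of one clone per vertex is a copy of $G$. Each coloring $x$ of all clones defines a solution, in which the other vertices stay alone. Fix a point of $Q_n$ that projects to this solution. Let $q_t(x)\ge0$ be its slack in the $t$-th inequality, and let $q_0=1$. By Farkas' lemma, for every $S$ there are $c_t\ge0$ with
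\begin{equation}\label{eq:farkas}
f(x|_S)=\sum_tc_tq_t(x)\qquad\text{for all }x .
\end{equation}
Discard the $q_t$ that vanish identically, and scale the others to have mean 1 over uniform $x$. Then $\sum_tc_t\le\max f$ and $c_t\le\max f/\max q_t$. In particular, the indices with $\max q_t>n^{k+1}$ have total coefficient $o(1)$ as $n\to\infty$.

Every other $q_t$ is the density of a distribution whose relative entropy with respect to the uniform distribution is at most $(k+1)\ln n$. Start with $J_t=\emptyset$. While adding at most $N$ clones to $J_t$ can raise the relative entropy of the marginal on $J_t$ by more than $1/\ln n$, add them. This stops with $|J_t|=O(\ln^2n)$. By the chain rule and Pinsker's inequality, for every $S$ the marginal density of $q_t$ on $S$ is then within $L^1$ distance $\sqrt{2/\ln n}$ of its marginal density on $S\cap J_t$.

A random $S$ meets $J_t$ in more than $k$ clones with probability at most $2^N(|J_t|/b)^{k+1}=o(n^{-k})$. So, for large $n$, some $S$ meets every $J_t$ in at most $k$ clones. Average \eqref{eq:farkas} over the colors outside this $S$, and let $n\to\infty$. It follows that $f$ is a limit of sums of nonnegative functions, each depending on at most $k$ vertices.

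Now take a $k$-local point $y$, and give the parts of each local partition distinct random colors. This yields consistent distributions on the colorings of at most $k$ vertices. The products $\prod_{v\in T}\mathbf 1[x_v=\alpha_v]$, with $T\subseteq U\cup V$ and $\alpha_v\in[N-1]$, form a basis of the functions of a coloring. Define a linear functional on this basis by the local probability if $|T|\le k$, and by 0 otherwise. On a function of at most $k$ vertices, it equals the local expectation. By continuity it is nonnegative on $f$. Its value on $f$ is $\beta(m+a(y))-e(y)$, so $\mu(y)\le\beta$.
\end{proof}

Let $\psi$ be the function on $(0,1]$ that satisfies $\psi(1/(2R-1))=1/R$ for $R=1,2,\dots$ and is linear between consecutive such points.

\begin{theorem}\label{thm:lp}
For every $\tau\in(0,1]$,
\[
\psi(\tau)\ \le\ \Phi(\tau)=\lim_{k\to\infty}\Phi_{\mathcal L_k}(\tau)\ \le\ \frac{2\tau}{1+\tau}.
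\]
The two outer terms are equal when $1/\tau$ is an odd integer, and they always differ by at most $\min\{0.051,18\tau^4\}$. Moreover, for every $\varepsilon\in(0,1)$ there is $k=2^{O(1/\varepsilon^4)}$ such that $\mathcal L_k$ gives a bound of at most $2\mu^*/(1+\mu^*)+\varepsilon$ on every instance.
\end{theorem}

\begin{proof}
The values $\Phi_{\mathcal L_k}(\tau)$ are nonincreasing in $k$, and each $\mathcal L_k$ has polynomial size. By Lemma~\ref{lem:sim}, their limit is $\Phi(\tau)$. By Lemma~\ref{lem:round}, every fractional packing has $\mu(z)\le2\mu^*/(1+\mu^*)$. Lemma~\ref{lem:local} then gives the upper bound and the last statement.

For the lower bound, fix $k$ and a positive rational $\tau'<\tau$. Write
\[
\tau'=\frac{\alpha}{2R-1}+\frac{1-\alpha}{2R+1},\qquad 0\le\alpha\le1 .
\]
Take disjoint copies of the instances of Lemma~\ref{lem:gap} for $R$ and $R+1$, so that the first kind carries a fraction $\alpha$ of the edges. Restricting a solution to the copies preserves $e$ and does not increase $P$. Thus (a) gives $\mu^*\le\tau'+O(\delta)$, which is at most $\tau$ for small $\delta$. The local points from (b), taken independently on the copies, give a $k$-local point of value at least $\psi(\tau')-O(\delta)$. Let $\delta\to0$, and then $\tau'\to\tau$.

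Finally, $\psi$ interpolates $2\tau/(1+\tau)$, whose second derivative is at most 4 in absolute value. On the interval $[1/(2R+1),1/(2R-1)]$, the difference is therefore at most $2/(4R^2-1)^2\le18\tau^4$. For $R\ge2$ the first quantity is below $0.009$. On $[1/3,1]$, where $\psi(\tau)=(1+3\tau)/4$, the largest difference is $5/2-\sqrt6<0.051$.
\end{proof}

For example, suppose that the optimal efficacy is at most $1/3$. For every $\varepsilon>0$, one polynomial-size formulation always certifies the bound $1/2+\varepsilon$, and none always certifies $1/2-\varepsilon$. At efficacy $1/5$ the corresponding limit is $1/3$. The relaxation of \eqref{eq:p4} stays at or above $2/3$ in both cases.

\section{Conclusions}\label{sec:concl}

This work has shown that the same factor of two limits both algorithms and compact linear formulations for the MCFP when the optimal efficacy is a small positive constant. For cells of unrestricted number and size, the results are:
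\begin{itemize}
\item a deterministic algorithm with guarantee $\mu^*/(2-\mu^*)-\varepsilon$, polynomial for fixed $\varepsilon$, and hence ratio 2 on the instances with $\mu^*\ge\tau$, for every fixed $\tau>0$;
\item NP-hardness of every ratio below 2 for a suitable fixed $\tau$, even with boundedly many ones per row and column;
\item an explicit hierarchy that approaches the best guarantee of all polynomial-size formulations that are independent of the matrix and serve its submatrices;
\item the exact value $2\tau/(1+\tau)$ of that guarantee when $1/\tau$ is an odd integer, and its value within $\min\{0.051,18\tau^4\}$ otherwise.
\end{itemize}

The algorithm and the hierarchy are theoretical, since their exponents are far too large for computation. Three questions remain. The first is the exact value of $\Phi$ between the points $1,1/3,1/5,\dots$. The second is whether a level $k$ polynomial in $1/\varepsilon$ suffices in Theorem~\ref{thm:lp}. The third is whether the lower bound extends to formulations that need only handle matrices of one exact size.

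\begin{thebibliography}{99}\small

\bibitem{KC90} C.~S. Kumar, M.~P. Chandrasekharan, Grouping efficacy: a quantitative criterion for goodness of block diagonal forms of binary matrices in group technology, International Journal of Production Research 28 (1990) 233--243.

\bibitem{EF12} B.~Elbenani, J.~A. Ferland, Cell formation problem solved exactly with the Dinkelbach algorithm, Report CIRRELT-2012-07, 2012.

\bibitem{Bru15} M.~J. Brusco, An exact algorithm for maximizing grouping efficacy in part--machine clustering, IIE Transactions 47 (2015) 653--671.

\bibitem{Pin13} R.~G.~S. Pinheiro, I.~C. Martins, F.~Protti, L.~S. Ochi, L.~G. Simonetti, A.~Subramanian, On solving manufacturing cell formation via bicluster editing, arXiv:1312.3288.

\bibitem{Amit04} N.~Amit, The bicluster graph editing problem, Master's thesis, Tel Aviv University, 2004.

\bibitem{BB17} I.~Bychkov, M.~Batsyn, An efficient exact model for the cell formation problem with a variable number of production cells, arXiv:1701.02472.

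\bibitem{BBB19} M.~V. Batsyn, E.~K. Batsyna, I.~S. Bychkov, On NP-completeness of the cell formation problem, arXiv:1901.02778.

\bibitem{AALZ12} N.~Ailon, N.~Avigdor-Elgrabli, E.~Liberty, A.~van Zuylen, Improved approximation algorithms for bipartite correlation clustering, SIAM Journal on Computing 41 (2012).

\bibitem{CMSY15} S.~Chawla, K.~Makarychev, T.~Schramm, G.~Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs, STOC 2015.

\bibitem{CLN22} V.~Cohen-Addad, E.~Lee, A.~Newman, Correlation clustering with Sherali--Adams, FOCS 2022.

\bibitem{Cao24} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, L.~Vogl, Understanding the cluster LP for correlation clustering, STOC 2024; arXiv:2404.17509.

\bibitem{GS26} D.~Garc\'ia-Soriano, A.~Schohn, Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering, arXiv:2607.27829.

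\bibitem{AK26} S.~Azizeddin, E.~Kipouridis, Correlation clustering beyond the integrality gap of the cluster LP, arXiv:2612.40007.

\bibitem{KT02} J.~Kleinberg, \'E.~Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, Journal of the ACM 49 (2002).

\bibitem{AKK99} S.~Arora, D.~Karger, M.~Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, Journal of Computer and System Sciences 58 (1999).

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998).

\bibitem{Raz98} R.~Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998).

\bibitem{Fei98} U.~Feige, A threshold of $\ln n$ for approximating set cover, Journal of the ACM 45 (1998).

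\bibitem{FLT04} U.~Feige, L.~Lov\'asz, P.~Tetali, Approximating min sum set cover, Algorithmica 40 (2004).

\bibitem{CLRS16} S.~O. Chan, J.~R. Lee, P.~Raghavendra, D.~Steurer, Approximate constraint satisfaction requires large LP relaxations, Journal of the ACM 63 (2016); arXiv:1309.0563.

\bibitem{BPZ15} G.~Braun, S.~Pokutta, D.~Zink, Inapproximability of combinatorial problems via small LPs and SDPs, STOC 2015.

\bibitem{BRS11} B.~Barak, P.~Raghavendra, D.~Steurer, Rounding semidefinite programming hierarchies via global correlation, FOCS 2011.

\bibitem{RT12} P.~Raghavendra, N.~Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA 2012.

\bibitem{FK07} W.~Fernandez de la Vega, C.~Kenyon-Mathieu, Linear programming relaxations of maxcut, SODA 2007.

\bibitem{CMM09} M.~Charikar, K.~Makarychev, Y.~Makarychev, Integrality gaps for Sherali--Adams relaxations, STOC 2009.

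\bibitem{RS09} P.~Raghavendra, D.~Steurer, Integrality gaps for strong SDP relaxations of Unique Games, FOCS 2009.

\end{thebibliography}

\end{document}
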